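\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cond}{\mathrm{cond}}

\title{The Price of Reversibility: Gradient Complexity of\\
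Gibbs-Preserving Markov Chains for Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-reversible Langevin diffusions can leave a local minimum sooner than the reversible one, but such statements compare particular processes whose clocks can be rescaled at will. We compare two classes of algorithms in a gradient query model. Our algorithms are Markov chains that, for every $M$-smooth objective, preserve the Gibbs distribution up to a factor two, have auxiliary variables whose law does not depend on the objective, and make about $K$ queries per step at Gibbs-distributed points. The update rule and the size of its jumps are unrestricted. For every $(M/2)$-smooth objective, in every dimension and at every temperature, we show that a reversible chain of this kind has spectral gap $\mathcal O(K^2\lambda/M)$, where $\lambda$ is the gap of the overdamped Langevin diffusion, and that every such chain has conductance $\mathcal O(K\sqrt{\lambda/M})$. We then consider, at low temperature, a non-degenerate well whose unique lowest saddle has negative curvature $-\mu$. Every such chain needs $\Omega(K^{-1}\sqrt{M/\mu}\,\Gamma_\beta)$ steps to exit, and every reversible one needs $\Omega(K^{-2}(M/\mu)\,\Gamma_\beta)$, where $\Gamma_\beta$ is the Arrhenius factor with its Hessian determinants. For bounded $K$, bouncy particle samplers attain these two bounds up to factors of order $\sqrt d$ and $d$. In this model, in fixed dimension and for bounded $K$, breaking reversibility therefore gains a factor of order exactly $\sqrt{M/\mu}$.
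\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{x\in\R^d}F(x),
\]
where $F$ is smooth, may have many local minima, and is accessed through its gradient. Langevin algorithms attack it by running a Markov chain whose stationary law is close to the Gibbs distribution
\[
\pi_F(dx)\propto e^{-\beta F(x)}dx,
\]
which concentrates on the global minima as the inverse temperature $\beta$ grows (see e.g.\ \cite{RRT}). The basic example discretizes the \emph{overdamped Langevin diffusion}
\begin{equation}\label{eq:LD}
dX(t)=-\nabla F(X(t))\,dt+\sqrt{2\beta^{-1}}\,dB_t,
\end{equation}
which is reversible. Its main cost is the time spent in the wrong well. Suppose that a local minimum $a_1$ is left through a saddle $\sigma$ whose Hessian has the single negative eigenvalue $-\mu$. By the Eyring--Kramers formula \cite{BEGK}, the mean exit time of \eqref{eq:LD} is asymptotic to $(2\pi/\mu)\Gamma_\beta$, where
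\begin{equation}\label{eq:Gamma}
\Gamma_\beta:=\sqrt{\frac{|\det\nabla^2F(\sigma)|}{\det\nabla^2F(a_1)}}\;e^{\beta[F(\sigma)-F(a_1)]}.
\end{equation}

Gao, G\"urb\"uzbalaban and Zhu \cite{GGZ} studied two non-reversible alternatives, the underdamped Langevin diffusion and the diffusion with an added antisymmetric drift. With friction $\gamma$, the first replaces $\mu$ by $\frac12(\sqrt{\gamma^2+4\mu}-\gamma)$, which is of order $\sqrt\mu$ when $\gamma\le\sqrt\mu$; this formula has since been proved in \cite{LRS}. They found a similar square root in the recurrence time of \cite{TLR}: near a minimum with smallest curvature $m$, the time scale $1/m$ becomes $1/\sqrt m$, up to logarithms.

These results compare individual processes, and their discrete-time versions take the stepsize very small. They leave open whether reversibility is what makes \eqref{eq:LD} slow. A better reversible algorithm might do as well as momentum for the same number of gradients, and a better non-reversible one might gain much more than a square root. Deciding this requires lower bounds for whole classes of algorithms.

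\textbf{Contributions.}
We prove such bounds for the chains of Definition~\ref{def:sampler}, which we call \emph{samplers}. A sampler preserves the Gibbs distribution, up to a factor two, for every objective with $\|\nabla^2F\|\le M$. It has \emph{length} $K$ if it makes about $K$ gradient queries per step and places them no more densely than the Gibbs distribution would. It may keep auxiliary variables with a fixed law, choose its queries adaptively, jump arbitrarily far, and be designed for the very objective on which it is tested. All our results concern objectives with $\|\nabla^2F\|\le M/2$.

First, we show that these requirements force a sampler to move locally. Its one-step displacement is of order $K/\sqrt{\beta M}$ in $L^1$, and also in $L^2$ if it is reversible (Theorem~\ref{thm:local}). It follows that on every landscape, in every dimension and at every temperature, no reversible sampler relaxes faster per step than \eqref{eq:LD} does in time $CK^2/M$. No sampler at all improves on \eqref{eq:LD} by more than a square root (Theorem~\ref{thm:gap}).

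Second, we determine the mean number of steps needed to leave a non-degenerate well with a unique lowest saddle, for large $\beta$ (Theorem~\ref{thm:exit}). For samplers of bounded length, and up to universal constants, the answer is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & lower bound & attained using only gradients\\
\midrule
reversible samplers & $(M/\mu)\,\Gamma_\beta$ & $d\,(M/\mu)\,\Gamma_\beta$\\
all samplers & $\sqrt{M/\mu}\;\Gamma_\beta$ & $\sqrt{dM/\mu}\;\Gamma_\beta$\\
\bottomrule
\end{tabular}
\end{center}
We also find the trade-off with the length. In fixed dimension, a reversible sampler can match the non-reversible cost only if each of its steps has length of order at least $\sqrt{M/\mu}$. Lower bounds with the same two exponents hold for the motion inside a well (Corollary~\ref{cor:rec}).

The proofs raise $F$ by $\mathcal O(1/\beta)$ across a thin wall. This changes the Gibbs weights of the two sides by a constant factor, yet only queries near the wall can see it. One wall gives the bound for all samplers. For reversible samplers we use three, and show that detailed balance limits the jumps over all three walls by the steps that query two of them. A random family of decoy walls then controls the extra queries that a sampler makes once it has found a wall.

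\textbf{Other related work.}
Eyring--Kramers formulas are known for several specific non-reversible diffusions \cite{LMS,LRS,WZ}. Square-root speed-ups go back to \cite{DHN}, and are proved for convex potentials in \cite{CLW,LW}. The closest limits on acceleration are those of Chen, Lov\'asz and Pak \cite{CLP} and of Eberle and L\"orler \cite{EL24,EL26}, who show that a \emph{lift} of a given reversible process gains at most a square root. There the reference process, and hence the speed of motion, is part of the hypothesis. Here it is derived from the query model. Lower bounds for particular Metropolized algorithms appear in \cite{LST}. Query bounds for unrestricted sampling algorithms \cite{CDLLN} have a different character: in fixed dimension, strongly log-concave targets can be sampled with a number of gradients logarithmic in the condition number \cite{OW}.

Our method is closest to that of Johndrow, Pillai and Smith \cite{JPS}, who bound the cost of subsampling chains by changing data that the chain is slow to read. Hidden perturbations are classical in optimization \cite{NY}, and the three-wall step resembles degree arguments for decision trees \cite{NS}. Our upper bounds use the bouncy particle sampler \cite{PdW,BVD}, whose exit time in dimension one was computed in \cite{Mon}. We analyze it with test functions linear in the velocity, as in hypocoercivity \cite{DMS,EL26}, built from a unit flow as in Thomson's principle \cite{LMS}.

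\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm, $\B(x,R)$ for a closed ball, and $t_\pm=\max\{\pm t,0\}$. The letters $c,C$ denote positive universal constants, which may change from line to line and do not depend on $d$. We use $\pi_F$ also for the Gibbs density. A subset of $\R^d$ is identified with the set of states whose position lies in it.

\section{Main results}\label{sec:main}

Fix $d\ge1$ and $M,\beta>0$, and set
\[
w:=(\beta M)^{-1/2},\qquad
\mathcal F:=\Big\{F\in C^2(\R^d):\ \|\nabla^2F\|\le M,\ \textstyle\int e^{-\beta F}<\infty\Big\}.
\]
A \emph{query} at $q\in\R^d$ returns the restriction of $\nabla F$ to $\B(q,w)$. This is more generous than one gradient evaluation, so it only strengthens our lower bounds. It reveals Hessians, and also the local energy differences used in a Metropolis test.

An algorithm has a state $Z_n=(X_n,Y_n)\in\R^d\times\mathcal Y$, with $\mathcal Y$ a Polish space. In one step it draws a fresh random seed, makes queries $Q_1,\dots,Q_N$, where $0\le N<\infty$, and outputs the next state. Every decision, including the decision to stop, is a Borel function of the current state, the seed and the answers received so far. Let $N(S)$ be the number of queries of the step that fall in $S\subset\R^d$.

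\begin{definition}\label{def:sampler}
An algorithm is a \emph{sampler} if there is a Markov kernel $\mathsf m(x,dy)$ such that, for every $F\in\mathcal F$, the chain has an invariant probability $\rho_F$ with
\begin{equation}\label{eq:gibbs}
\tfrac12\,\pi_F\otimes\mathsf m\le\rho_F\le2\,\pi_F\otimes\mathsf m .
\end{equation}
We write $\P_F,\E_F$ for this stationary chain. The sampler is \emph{reversible} if it satisfies detailed balance with respect to $\rho_F$ for every $F\in\mathcal F$. It has \emph{length} $K\ge1$ if, for every $F\in\mathcal F$ and every Borel set $S$,
\begin{equation}\label{eq:length}
\E_F[N(S)]\le K\,\pi_F(S),\qquad \E_F[N^2\,N(S)]\le K^3\,\pi_F(S).
\end{equation}
\end{definition}

For example, a sampler that makes one query per step, at its current position, has length $2$. This includes the Metropolis chain with uniform proposals in $\B(x,w)$. If $n$ steps of such a sampler are grouped into one, the result has length $2n$. The second inequality in \eqref{eq:length} prevents a sampler from hiding a few very long steps among many short ones.

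We test samplers on objectives that leave some room for perturbation.

\begin{assumption}\label{as:smooth}
$F\in\mathcal F$ and $\|\nabla^2F\|\le M/2$.
\end{assumption}

\subsection{Lower bounds}

For a continuous function $f:\R^d\to\R$, define
\[
\osc f(x):=\max_{\B(x,30w)}f-\min_{\B(x,30w)}f .
\]
All our lower bounds come from the following two inequalities.

\begin{theorem}\label{thm:local}
Let $F$ satisfy Assumption~\ref{as:smooth} and let $f$ be continuous.
\begin{itemize}
\item[$(i)$] Every sampler of length $K$ satisfies
\[
\E_F|f(X_1)-f(X_0)|\le CK\int\osc f\,d\pi_F .
\]
\item[$(ii)$] Every reversible sampler of length $K$ satisfies
\[
\E_F|f(X_1)-f(X_0)|^2\le CK^2\int(\osc f)^2\,d\pi_F .
\]
\end{itemize}
\end{theorem}

Let $\lambda:=\inf\beta^{-1}\int\|\nabla g\|^2d\pi_F/\Var_{\pi_F}(g)$, over non-zero $g\in C_c^\infty$, be the spectral gap of \eqref{eq:LD}. The spectral gap and the conductance of a sampler on $F$ are
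\[
\gap:=\inf_{f}\frac{\frac12\E_F|f(Z_1)-f(Z_0)|^2}{\Var_{\rho_F}(f)},\qquad
\cond:=\inf_{D}\frac{\P_F(Z_0\in D,\,Z_1\notin D)}{\min\{\rho_F(D),\rho_F(D^c)\}} .
\]
Recall that $1/\gap$ is the relaxation time of a reversible chain, and that the mixing time of any chain is at least $1/(4\,\cond)$.

\begin{theorem}\label{thm:gap}
Let $F$ satisfy Assumption~\ref{as:smooth}. Every sampler of length $K$ has $\cond\le CK\sqrt{\lambda/M}$. Every reversible sampler of length $K$ has $\gap\le CK^2\lambda/M$.
\end{theorem}

Theorem~\ref{thm:local} also limits the speed at which a sampler can move to the center of a well along its flattest direction. This is a lower-bound counterpart of the recurrence times in \cite{TLR,GGZ}.

\begin{corollary}\label{cor:rec}
Let $F$ satisfy Assumption~\ref{as:smooth} for large $\beta$. Let $x_*$ be a local minimum whose Hessian has smallest eigenvalue $m>0$, with unit eigenvector $e$. Fix a sufficiently small $\varrho>0$ and put
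\[
A_*:=\{x\in\B(x_*,\varrho):e\cdot(x-x_*)\le-(\beta m)^{-1/2}\},\quad
B_*:=\{x\in\B(x_*,\varrho):e\cdot(x-x_*)\ge0\}.
\]
For all large $\beta$, a sampler of length $K$ started from $\rho_F(\,\cdot\mid A_*)$ reaches $B_*$ within $n$ steps with probability at most $CnK\sqrt{m/M}$. If it is reversible, this probability is also at most $CnK^2m/M$.
\end{corollary}

\subsection{Matching samplers}

Let $G(x):=w\beta\nabla F(x)$, and let $\mathsf m$ be the uniform law on the unit sphere of $\R^d$. The \emph{bouncy particle process} $(x_t,v_t)$ follows $\dot x=wv$. At rate $(v\cdot G(x))_+$ it \emph{bounces}, replacing $v$ by $v-2(v\cdot G)G/\|G\|^2$.

For $L\ge1$ and $p\in(0,1]$, one step of the algorithm $\mathsf B(L,p)$ runs this process for an independent exponential time of mean $L$, and then resamples $v$ from $\mathsf m$ with probability $p$. When $p=1$ no velocity is kept between steps, and we regard $\mathsf B(L,1)$ as a chain on $\R^d$.

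\begin{proposition}\label{prop:bps}
$\mathsf B(L,p)$ is a sampler of length $3L$ and preserves the Gibbs distribution exactly. It is reversible if $p=1$. From any state, one step can be carried out with an expected number of at most $10L$ ordinary gradient evaluations. For every $F\in\mathcal F$, the sampler $\mathsf B(1,1)$ has $\gap\ge c\,d^{-1}\min\{1,\lambda/M\}$.
\end{proposition}

The last assertion is a variant of known hypocoercive estimates \cite{LW}. It shows that, for bounded length, the reversible bound in Theorem~\ref{thm:gap} is sharp up to a factor of order $d$ on every landscape.

\section{Exit time for reversible and non-reversible samplers}\label{sec:exit}

We now fix $F$ and $M$ and let $\beta$ be large. The next assumption describes a well $W_1$ with a unique lowest saddle. It covers the usual double well, and $W_2$ may contain any number of further wells.

\begin{assumption}\label{as:well}
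$F\in C^3$ satisfies Assumption~\ref{as:smooth} for large $\beta$, and $F(x)\to\infty$ as $\|x\|\to\infty$. Moreover:
\begin{itemize}
\item[$(i)$] $\sigma$ is a critical point. Its Hessian has the eigenvalue $-\mu<0$, with unit eigenvector $e$, and is positive definite on $e^\perp$.
\item[$(ii)$] $\{F\le F(\sigma)\}=W_1\cup W_2$ for compact sets with $W_1\cap W_2=\{\sigma\}$. For small $t>0$ we have $\sigma-te\in W_1$ and $\sigma+te\in W_2$.
\item[$(iii)$] $W_1\cap\{F<F(\sigma)\}$ is connected, $F$ has a unique minimizer $a_1$ on $W_1$, and $\nabla^2F(a_1)$ is positive definite.
\end{itemize}
\end{assumption}

Fix a point $a_2$ in the component of $\{F<F(\sigma)\}$ that contains $\sigma+te$ for small $t>0$. Fix a level $\ell$ with $\max\{F(a_1),F(a_2)\}<\ell<F(\sigma)$, and put
\[
A:=W_1\cap\{F\le\ell\},\qquad B:=W_2\cap\{F\le\ell\}.
\]
Let $\tau_D:=\inf\{n\ge1:X_n\in D\}$. For the two-sided stationary chain, the \emph{transition frequency} and the \emph{mean exit time} are
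\begin{equation}\label{eq:T}
\nu:=\P_F(X_0\in A,\ \tau_B<\tau_A),\qquad
T:=\frac{\P_F(\text{the last visit to $A\cup B$ up to time $0$ was to $A$})}{\nu},
\end{equation}
with $T=\infty$ if $\nu=0$. For an ergodic chain, $T$ is the long-run average number of steps between arriving in $A$ from $B$ and next reaching $B$.

\begin{theorem}\label{thm:exit}
Let $F$ satisfy Assumption~\ref{as:well}, and let $\Gamma_\beta$ be given by \eqref{eq:Gamma}. There is $\beta_0$, depending only on $F$, $M$, $A$ and $B$, such that the following hold for $\beta\ge\beta_0$.
\begin{itemize}
\item[$(i)$] Every sampler of length $K$ has $\displaystyle T\ge\frac cK\sqrt{\frac M\mu}\;\Gamma_\beta$.
\item[$(ii)$] Every reversible sampler of length $K$ has $\displaystyle T\ge\frac c{K^2}\,\frac M\mu\;\Gamma_\beta$.
\item[$(iii)$] For all $L\ge1$ and $p\in(0,1]$, the sampler $\mathsf B(L,p)$ has $\displaystyle T\le C\Big(\frac{p\,dM}{L^2\mu}+\frac1p\Big)\Gamma_\beta$.
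\end{itemize}
\end{theorem}

Taking $L=1$ and $p=\sqrt{\mu/(dM)}$ in $(iii)$ gives $T\le C\sqrt{dM/\mu}\,\Gamma_\beta$. This matches $(i)$ up to a factor of order $\sqrt d$, and requires knowing $\mu$ only up to a constant. Taking $p=1$ and $L\le\sqrt{dM/\mu}$ gives a reversible sampler with $T\le CdM\Gamma_\beta/(L^2\mu)$, which matches $(ii)$ up to a factor of order $d$.

Charge $K$ queries for each step and fix $d$. For $3\le K\le\sqrt{M/\mu}$, the optimal cost $KT$ of an exit is then of order
\[
\frac{M}{K\mu}\,\Gamma_\beta\quad\text{with reversibility},\qquad\qquad
\sqrt{\frac M\mu}\;\Gamma_\beta\quad\text{without it}.
\]
For bounded $K$, these are the exit times of the overdamped and the well-tuned underdamped diffusion, divided by the stepsizes $1/M$ and $1/\sqrt M$. Thus the square root identified in \cite{GGZ} is the true gap between the two classes.

\begin{remark}[Scope of the model]\label{rem:scope}
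Some restriction on where the queries fall is needed. Suppose that $a_2$ is a local minimum with $F(a_2)\le F(a_1)$. The Metropolis chain that proposes $x\pm(a_2-a_1)$ is reversible for every objective. It can compute its acceptance ratio from $\mathcal O(\sqrt\beta)$ queries along the segment, and from a typical point of $A$ it jumps to $B$ with probability bounded below. It avoids the Arrhenius factor because it queries the barrier exponentially more often than \eqref{eq:length} allows for bounded $K$. The same example explains why queries do not return absolute values of $F$.

Our lower bounds say nothing about chains that violate \eqref{eq:gibbs}. These include tempering methods and, in general, unadjusted discretizations such as those of \cite{GGZ}.
\end{remark}

\section{Conclusion}

We compared reversible and non-reversible Gibbs-preserving chains with Gibbs-distributed gradient queries. Among reversible chains of bounded length, the overdamped Langevin diffusion sets the speed limit on every smooth landscape. For the exit from a well at low temperature, in fixed dimension, dropping reversibility replaces the prefactor $M/\mu$ by $\sqrt{M/\mu}$. No chain in the model does better, and none reduces the Arrhenius factor in the cost $KT$. We have not determined whether the factors $\sqrt d$ and $d$ in the upper bounds can be removed.

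\appendix

\section{Proof of results in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:local}}

Put $r:=2^{-11}$. The walls are given by the following lemma, which is proved in Appendix~\ref{sec:tech}.

\begin{lemma}\label{lem:wall}
To each set $D\subset\R^d$ one can assign a smooth function $g_D$ such that:
\begin{itemize}
\item[$(a)$] $\|\nabla^2g_D\|\le M/6$ and $r\le e^{-\beta g_D}\le1$;
\item[$(b)$] the restriction of $g_D$ to $\B(q,w)$ depends only on $D\cap\B(q,30w)$;
\item[$(c)$] $e^{-\beta g_D}\equiv1$ if $D=\R^d$, and $e^{-\beta g_D}\equiv r$ if $D=\emptyset$.
\end{itemize}
\end{lemma}

Write $o:=\osc f$, $\Delta:=f(X_1)-f(X_0)$ and $g_s:=g_{\{f\le s\}}$. Let $\underline f(q)$ and $\overline f(q)$ be the minimum and the maximum of $f$ on $\B(q,30w)$. We say that $q$ \emph{meets} the level $s$ if $\underline f(q)\le s<\overline f(q)$. The levels met by $q$ form an interval of length $o(q)$. If $q$ does not meet $s$, then $e^{-\beta g_s}$ is constant on $\B(q,w)$. It equals $1$ if $f(q)\le s$, and $r$ otherwise.

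If $g$ is a sum of at most three functions $g_D$, then $F+g\in\mathcal F$, and \eqref{eq:gibbs} gives
\begin{equation}\label{eq:ratio}
\tfrac14\,c_g\,e^{-\beta g}\le\frac{d\rho_{F+g}}{d\rho_F}\le4\,c_g\,e^{-\beta g},\qquad c_g:=\Big(\int e^{-\beta g}d\pi_F\Big)^{-1}.
\end{equation}
By the \emph{$g$-run} we mean one step of the sampler on $F+g$, started from $Z_0\sim\rho_F$. We write $\P^g,\E^g$ for its law, so that $\P^0=\P_F$. All runs use the same $Z_0$ and the same seed. Hence two runs make the same decisions for as long as they receive the same answers.

\subsubsection{Proof of part $(i)$}

Fix $s$ and put $D:=\{f\le s\}$. By stationarity,
\[
J_s:=\P_F(X_0\in D,\,X_1\notin D)=\P_F(X_0\notin D,\,X_1\in D).
\]
Let $\epsilon_s$ be the probability that $X_0$ or some query of the $0$-run meets $s$. Outside this event, the $0$-run and the $g_s$-run coincide, and $e^{-\beta g_s(X_0)}$ equals $1$ if $X_0\in D$ and $r$ otherwise.

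Consider the stationary chain on $F+g_s$. By \eqref{eq:ratio}, its flux out of $D$ is at least $\frac14c_{g_s}(J_s-\epsilon_s)$, and its flux into $D$ is at most $4c_{g_s}(rJ_s+\epsilon_s)$. The two fluxes are equal. So $J_s-\epsilon_s\le16rJ_s+16\epsilon_s$, which gives $J_s\le18\epsilon_s$. Integrating over $s$ and using \eqref{eq:gibbs} and \eqref{eq:length},
\[
\E_F|\Delta|=2\int J_s\,ds\le36\,\E_F\Big[o(X_0)+\sum_{k\le N}o(Q_k)\Big]\le36(K+2)\int o\,d\pi_F .\qquad\qed
\]

\subsubsection{Proof of part $(ii)$}

\textbf{Step 1: three walls.}
Fix levels $s_1<s_2<s_3$. For $\xi\in\{0,1\}^3$, call the run with $g=\sum_i\xi_ig_{s_i}$ the $\xi$-run, and put $|\xi|:=\sum_i\xi_i$. Let $\epsilon=\epsilon(s_1,s_2,s_3)$ be the maximum over $\xi$ of the probability that the queries of the $\xi$-run, taken together, meet at least two of the three levels. Put
\[
D_-:=\{\overline f\le s_1\},\qquad D_+:=\{\underline f>s_3\}.
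\]
We claim that
\begin{equation}\label{eq:three}
\P_F(X_0\in D_-,\,X_1\in D_+)\le4\epsilon .
\end{equation}

Let $\alpha(\xi)$ be the probability that the $\xi$-run goes from $D_-$ to $D_+$, and $\alpha'(\xi)$ the probability that it goes from $D_+$ to $D_-$. We have $e^{-\beta g}=1$ on $D_-$ and $e^{-\beta g}=r^{|\xi|}$ on $D_+$. Detailed balance for $F+g$ and \eqref{eq:ratio} therefore give
\begin{equation}\label{eq:db}
\tfrac1{16}\,r^{|\xi|}\alpha'(\xi)\le\alpha(\xi)\le16\,r^{|\xi|}\alpha'(\xi).
\end{equation}

If the queries of the $\zeta$-run meet none of the three levels other than $s_i$, then that run coincides with the $\xi$-run for every $\xi$ with $\xi_i=\zeta_i$. Suppose that $\Xi\subset\{0,1\}^3$ contains, for each $i$, some $\xi$ with $\xi_i=\zeta_i$. It follows that $\alpha(\zeta)\le\epsilon+\sum_{\xi\in\Xi}\alpha(\xi)$, and the same holds for $\alpha'$. We apply this, and its images under permutations, with
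\[
(\zeta,\Xi)=(000,\{011,101,110\}),\qquad(100,\{110,101\}),\qquad(110,\{100,010\}).
\]
Writing $\alpha_n$ and $\alpha'_n$ for the maxima of $\alpha$ and $\alpha'$ over $|\xi|=n$, we get
\[
\alpha_0\le3\alpha_2+\epsilon,\qquad\alpha_1\le2\alpha_2+\epsilon,\qquad\alpha_2'\le2\alpha_1'+\epsilon .
\]
Combining these with \eqref{eq:db} and $512r=\frac14$,
\[
\alpha_2\le16r^2\alpha_2'\le32r^2\alpha_1'+16r^2\epsilon\le512r\,\alpha_1+16r^2\epsilon\le\tfrac12\alpha_2+\tfrac12\epsilon .
\]
So $\alpha_2\le\epsilon$ and $\alpha_0\le4\epsilon$, which is \eqref{eq:three}.

\medskip\noindent\textbf{Step 2: integration over the levels.}
In any run, let $\kappa_s$ be the index of the first query that meets $s$, with $\kappa_s=\infty$ if there is none.

Suppose that the $\xi$-run meets two of the three levels, and let $Q_k$ be the query at which this first happens. There are $i\ne j$ such that $\kappa_{s_i}\le k$, the query $Q_k$ meets $s_j$, and $Q_1,\dots,Q_{k-1}$ meet none of the three levels other than $s_i$. The $\xi_ig_{s_i}$-run then has the same first $k$ queries. Hence
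\[
\epsilon\le\sum_{i\ne j}\ \sum_{b\in\{0,1\}}\P^{bg_{s_i}}\big(\text{some $Q_k$ with $k\ge\kappa_{s_i}$ meets $s_j$}\big).
\]
Take $s_2=(s_1+s_3)/2$ and integrate \eqref{eq:three} over $s_1<s_3$. Each map $(s_1,s_3)\mapsto(s_i,s_j)$ is linear, with Jacobian at least $\frac12$ in absolute value. Since $\underline f(X_1)-\overline f(X_0)\ge\Delta-o(X_0)-o(X_1)$, we obtain
\[
\tfrac12\,\E_F\big(\Delta-o(X_0)-o(X_1)\big)_+^2\le48(I_0+I_1),\qquad
I_b:=\int_\R\E^{bg_s}\Big[\sum_{\kappa_s\le k\le N}o(Q_k)\Big]ds .
\]
By reversibility $\E_F\Delta^2=2\,\E_F\Delta_+^2$. Therefore
\begin{equation}\label{eq:step2}
\E_F\Delta^2\le C\Big(I_0+I_1+\int o^2\,d\pi_F\Big).
\end{equation}

\medskip\noindent\textbf{Step 3: decoy walls.}
In any run, put $\Sigma_k:=o(Q_1)+\dots+o(Q_k)$. For $\Lambda>0$, let
\[
\Psi(\Lambda):=\sup_D\P^{g_D}(\Sigma_N>\Lambda).
\]
We show that
\begin{equation}\label{eq:step3}
I_0+I_1\le12\int_0^\infty\Lambda\,\Psi(\Lambda)\,d\Lambda .
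\end{equation}

The set of levels met by a run has measure at most $\Sigma_N$. So $I_0\le\E_F\Sigma_N^2\le2\int\Lambda\Psi(\Lambda)\,d\Lambda$. The $g_s$-run and the $0$-run make the same queries up to and including the first one that meets $s$. Hence the term $k=\kappa_s$ contributes at most $\E_F\sum_ko(Q_k)^2\le\E_F\Sigma_N^2$ to $I_1$. The remaining terms contribute
\[
\int_0^\infty\!\!\int_\R\theta(s,\Lambda)\,ds\,d\Lambda,\qquad
\theta(s,\Lambda):=\P^{g_s}\big(\kappa_s<\infty,\ \Sigma_{\kappa_s}\le\Lambda<\Sigma_N\big).
\]
The difficulty is that the objective here varies with $s$. To prove \eqref{eq:step3}, it suffices to show that
\begin{equation}\label{eq:decoy}
\int_\R\theta(s,\Lambda)\,ds\le8\Lambda\,\Psi(\Lambda).
\end{equation}

For $n\in\mathbb Z$, let $s_n$ be uniform on $[2\Lambda n,2\Lambda(n+1))$. Take these variables independent of each other, of $Z_0$ and of the seed. Put
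\[
D:=\bigcup_{n\text{ even}}\{s_{n-1}<f\le s_n\}.
\]
Let $n$ be even, and let $q$ meet no level $s_{n'}$ with $n'\ne n$. Then $\nabla g_D=\nabla g_{s_n}$ on $\B(q,w)$. Indeed, if $q$ meets $s_n$, then $s_{n-1}<f\le s_{n+1}$ on $\B(q,30w)$, so $D$ and $\{f\le s_n\}$ agree on that ball. If $q$ meets no level at all, then each of the two sets either contains that ball or misses it, and both gradients vanish.

For even $n$, let $E_n$ be the event that the $g_{s_n}$-run satisfies $\kappa_{s_n}<\infty$ and $\Sigma_{\kappa_{s_n}}\le\Lambda<\Sigma_N$, and that its queries $Q_k$ with $\Sigma_k\le\Lambda$ meet no $s_{n'}$ with $n'\ne n$. These queries meet a set of levels of measure at most $\Lambda$, and the run is independent of $(s_{n'})_{n'\ne n}$. By a union bound, the last requirement has conditional probability at least $\frac12$ given the run. Thus
\[
\P(E_n)\ge\frac1{4\Lambda}\int_{2\Lambda n}^{2\Lambda(n+1)}\theta(s,\Lambda)\,ds .
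\]
On $E_n$, the $g_D$-run makes the same queries as the $g_{s_n}$-run, up to and including the first one with $\Sigma_k>\Lambda$. So the $g_D$-run has $\Sigma_N>\Lambda$, and its queries with $\Sigma_k\le\Lambda$ meet $s_n$ and no other $s_{n'}$. The events $E_n$ are therefore disjoint, and their union has probability at most $\Psi(\Lambda)$. Summing over even $n$, and repeating the argument with odd $n$, gives \eqref{eq:decoy}.

\medskip\noindent\textbf{Step 4: the tail bound.}
For every $D$ we have $\rho_F\le4r^{-1}\rho_{F+g_D}$ and $\pi_{F+g_D}\le r^{-1}\pi_F$. Applying \eqref{eq:length} to $F+g_D$ gives
\[
\E^{g_D}[N(S)]\le CK\pi_F(S),\qquad\E^{g_D}[N^2N(S)]\le CK^3\pi_F(S).
\]
Split $\Sigma_N=\Sigma'+\Sigma''$, where $\Sigma'$ collects the terms with $Ko(Q_k)>\Lambda$. By H\"older's inequality, $(\Sigma'')^3\le N^2\sum_ko(Q_k)^3\one_{\{Ko(Q_k)\le\Lambda\}}$. Markov's inequality for $\Sigma'$ and for $(\Sigma'')^3$ now yields
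\[
\Psi(\Lambda)\le C\int\min\Big\{\frac{Ko}\Lambda,\Big(\frac{Ko}\Lambda\Big)^3\Big\}d\pi_F .
\]
Since $\int_0^\infty\Lambda\min\{y/\Lambda,(y/\Lambda)^3\}\,d\Lambda=2y^2$, the right side of \eqref{eq:step3} is at most $CK^2\int o^2d\pi_F$. Together with \eqref{eq:step2}, this completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:gap}}

Since $\gap\le2$ and $\cond\le1$, we may assume $\lambda<M$. Let $\mathcal Gg:=\dv\nabla g-\beta\nabla F\cdot\nabla g$ and $H_t:=e^{t\mathcal G}$. We use two known consequences of the bound $\beta\nabla^2F\succeq-w^{-2}I$. They are the gradient estimate \cite[Chapter~3]{BGL} and Wang's Harnack inequality \cite{Wang}: for $g\in C_c^\infty$ and bounded $\phi\ge0$,
\[
\|\nabla H_tg\|\le e^{t/w^2}H_t\|\nabla g\|,\qquad
(H_t\phi(y))^2\le H_t(\phi^2)(x)\,\exp\Big(\frac{\|x-y\|^2}{w^2(1-e^{-2t/w^2})}\Big).
\]

Take $\lambda'\in(\lambda,M)$ and a non-zero $g\in C_c^\infty$ with $\int\|\nabla g\|^2d\pi_F\le\beta\lambda'\Var_{\pi_F}(g)$. Put $f:=H_{w^2}g$. The two inequalities give
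\[
\sup_{\B(x,30w)}\|\nabla f\|^2\le C\,H_{w^2}(\|\nabla g\|^2)(x).
\]
Jensen's inequality for the spectral measure of $g-\int g\,d\pi_F$ gives $\Var_{\pi_F}(f)\ge e^{-2\lambda'/M}\Var_{\pi_F}(g)$. Since $\pi_F$ is invariant under $H_t$, we conclude that
\begin{equation}\label{eq:smoothf}
\int(\osc f)^2d\pi_F\le Cw^2\int\|\nabla g\|^2d\pi_F\le C\,\frac{\lambda'}M\,\Var_{\pi_F}(f).
\end{equation}
Also $\Var_{\rho_F}(f)\ge\frac12\Var_{\pi_F}(f)$. So Theorem~\ref{thm:local}$(ii)$ gives $\gap\le CK^2\lambda'/M$ for a reversible sampler.

For the conductance, we follow the proof of Cheeger's inequality. Subtract a constant so that $0$ is a median of $f$ under $\rho_F$, and put $\tilde f:=f|f|$. Integrating the definition of $\cond$ over the sets $\{\tilde f\le s\}$,
\[
\E_F|\tilde f(X_1)-\tilde f(X_0)|\ge2\,\cond\int|\tilde f|\,d\rho_F\ge\cond\int f^2d\pi_F .
\]
On the other hand, $\osc\tilde f\le2(|f|+\osc f)\osc f$. By \eqref{eq:smoothf} and the Cauchy--Schwarz inequality, $\int\osc\tilde f\,d\pi_F\le C\sqrt{\lambda'/M}\int f^2d\pi_F$. Theorem~\ref{thm:local}$(i)$ now gives $\cond\le CK\sqrt{\lambda'/M}$. Let $\lambda'\downarrow\lambda$.\qed

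\subsection{Proof of Corollary~\ref{cor:rec}}

Let $\varrho$ be so small that $F$ is strongly convex on $\B(x_*,3\varrho)$. Put $\delta:=(\beta m)^{-1/2}$ and
\[
f(x):=\min\Big\{1,\ \big(1+e\cdot(x-x_*)/\delta\big)_+,\ \big(2-\|x-x_*\|/\varrho\big)_+\Big\}.
\]
Then $f=0$ on $A_*$ and $f=1$ on $B_*$. For large $\beta$, we have $\osc f\le60w/\delta=60\sqrt{m/M}$, and $\osc f=0$ outside $\B(x_*,3\varrho)$. By Laplace's method, $\pi_F(A_*)/\pi_F(\B(x_*,3\varrho))$ tends to the probability that a standard normal variable is below $-1$. The claims follow from Theorem~\ref{thm:local}, Lemma~\ref{lem:freq} below, and $\rho_F(A_*)\ge\frac12\pi_F(A_*)$.\qed

\subsection{Proof of Proposition~\ref{prop:bps}}

\textbf{Gradient count.}
Put $b_t:=v_t\cdot G(x_t)$. Between bounces, $|\dot b_t|\le w^2\beta M=1$, and a bounce makes $b_t$ negative. So, in a time interval of length one, $b_t\le1$ after the first bounce. The interval therefore contains at most two bounces on average, whatever the initial state. In particular, the process does not explode.

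We simulate the bounces by Poisson thinning, evaluating the gradient at integer times and at each proposal. If the last evaluation was at time $t'$, we propose at rate $(b_{t'})_++1$, where $b_{t'}$ is the value after any bounce at $t'$. This rate lies between $(b_t)_+$ and $(b_t)_++2$, so rejected proposals occur at rate at most $2$. Each unit interval thus costs at most $1+2+2=5$ evaluations on average. A step involves at most $L+1\le2L$ intervals on average.

\medskip\noindent\textbf{Invariance and reversibility.}
Let $\rho:=\pi_F\otimes\mathsf m$. For fixed bounce times $t_1<\dots<t_n<t$, the map $(x_0,v_0)\mapsto(x_t,v_t)$ is a composition of free flights and reflections, so it preserves $dx\otimes\mathsf m$. With respect to $dx\otimes\mathsf m\otimes dt_1\cdots dt_n$, a path started from $\rho$ has density
\[
\pi_F(x_0)\,\exp\Big(-\int_0^t(b_s)_+\,ds\Big)\prod_{i\le n}(b_{t_i-})_+ .
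\]
We have $\int_0^tb_s\,ds=\beta(F(x_t)-F(x_0))$ and $b_{t_i}=-b_{t_i-}$. Hence the density is unchanged when we reverse time and negate the velocities. It follows that
\begin{equation}\label{eq:skew}
(x_0,v_0,x_t,v_t)\ \text{ has the same law as }\ (x_t,-v_t,x_0,-v_0).
\end{equation}
So $\rho$ is invariant, and $\mathsf B(L,1)$ is reversible with respect to $\pi_F$.

\medskip\noindent\textbf{Length.}
The speed is $w$, so one query at each integer time suffices. If $\mathsf S$ is the exponential duration of the step, then $N=\lceil\mathsf S\rceil$. Given $\mathsf S$, each query has law $\pi_F$. Since $\E N\le2L$ and $\E N^3\le\E(\mathsf S+1)^3\le16L^3$, condition \eqref{eq:length} holds with $K=3L$.

\medskip
The bound on the gap rests on the next lemma, which we use again for the exit time. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\rho$ refer to $L^2(\rho)$, and let $\Pi$ denote averaging over $v$. Let $U$ be the transition operator of the process run for an exponential time of mean $L$. The transition operator of $\mathsf B(L,p)$, acting on functions of $(x,v)$, is $P=U((1-p)I+p\Pi)$. For a vector field $u$, put $\dv_\pi u:=\dv u-\beta\nabla F\cdot u$.

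\begin{lemma}\label{lem:dual}
Let $u\in C_c^1(\R^d;\R^d)$ and $\psi(x,v):=v\cdot u(x)$. There is a bounded function $\chi$ such that, pointwise in $x$,
\begin{equation}\label{eq:chi}
\Pi(\psi^2)=\frac{\|u\|^2}d,\qquad
\sqrt{\Pi(\chi^2)}\le\frac{Cw}d\big(\|\nabla u\|_{HS}+|\dv u|+|\dv_\pi u|\big),
\end{equation}
and such that every bounded $f$ satisfies
\begin{gather}
-\frac wd\langle\dv_\pi u,f\rangle=\Big\langle\chi-\frac\psi L,\,f-Pf\Big\rangle+\Big\langle\frac{p\psi}L-\chi,\,f-\Pi f\Big\rangle,\label{eq:dual}\\
\|f-Pf\|_\rho^2+p\,\|f-\Pi f\|_\rho^2\le2\langle f,f-Pf\rangle.\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:skew}, the adjoint process follows $\dot x=-wv$ and bounces at rate $(v\cdot G)_-$. Its generator maps $\psi$ to
\[
\chi:=-w\,v^T(\nabla u)v+2\,\frac{(v\cdot G)_-^2}{\|G\|^2}\,G\cdot u,
\]
where the second term is $0$ if $G=0$. Since $G\cdot u=w(\dv u-\dv_\pi u)$, we have $\Pi\chi=-(w/d)\dv_\pi u$. For a symmetric matrix $S$,
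\[
\int(v^TSv)^2\,d\mathsf m=\frac{(\operatorname{tr}S)^2+2\|S\|_{HS}^2}{d(d+2)} .
\]
Applying this to the symmetric part of $\nabla u$ and to $GG^T/\|G\|^2$ gives \eqref{eq:chi}.

Dynkin's formula gives $U^*(\psi-L\chi)=\psi$. Hence $\langle\psi-L\chi,Pf\rangle=\langle\psi,f-p(f-\Pi f)\rangle$, that is,
\[
\langle\chi,Pf\rangle=-\frac1L\langle\psi,f-Pf\rangle+\frac pL\langle\psi,f-\Pi f\rangle .
\]
Substituting this into $\langle\Pi\chi,f\rangle=\langle\chi,Pf\rangle+\langle\chi,f-Pf\rangle-\langle\chi,f-\Pi f\rangle$ proves \eqref{eq:dual}.

Finally, $2\langle f,f-Pf\rangle=\|f-Pf\|_\rho^2+\|f\|_\rho^2-\|Pf\|_\rho^2$. Since $U$ is a contraction, $\|Pf\|_\rho^2\le\|\Pi f\|_\rho^2+(1-p)^2\|f-\Pi f\|_\rho^2$. This proves \eqref{eq:energy}.
\end{proof}

\noindent\textbf{Spectral gap.}
Let $L=p=1$. We may assume $\lambda>0$. Take $u=\nabla g$ with $g\in C_c^\infty$, so that $\dv_\pi u=\mathcal Gg$. The definition of $\lambda$ and Bochner's identity give
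\[
\int\|\nabla g\|^2d\pi_F\le\frac{\|\mathcal Gg\|_\rho^2}{\beta\lambda},\qquad
\int\|\nabla^2g\|_{HS}^2\,d\pi_F\le\|\mathcal Gg\|_\rho^2+\beta M\int\|\nabla g\|^2d\pi_F .
\]
Since $|\dv u|\le\sqrt d\,\|\nabla u\|_{HS}$, we get from \eqref{eq:chi} that
\[
\|\chi\|_\rho+\|\psi\|_\rho\le\frac{Cw}d\sqrt{d(1+M/\lambda)}\;\|\mathcal Gg\|_\rho .
\]
If $f$ is bounded and depends only on $x$, then \eqref{eq:dual} and \eqref{eq:energy} yield
\[
\langle\mathcal Gg,f\rangle^2\le Cd\,(1+M/\lambda)\,\|\mathcal Gg\|_\rho^2\,\langle f,f-Pf\rangle .
\]
The operator $\mathcal G$ is essentially self-adjoint on $C_c^\infty$ \cite[Chapter~3]{BGL}. So the functions $\mathcal Gg$ are dense among the centered functions in $L^2(\pi_F)$. Therefore $\Var_{\pi_F}(f)\le Cd(1+M/\lambda)\langle f,f-Pf\rangle$, as claimed.\qed

\section{Proof of Theorem~\ref{thm:exit}}

Write $x-\sigma=te+y$ with $y\perp e$, and let $H_\perp$ be the restriction of $\nabla^2F(\sigma)$ to $e^\perp$. When $d=1$ the variable $y$ is absent. Put
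\[
\delta:=(\beta\mu)^{-1/2},\qquad
\Phi:=\pi_F(\sigma)\,\frac{(2\pi/\beta)^{(d-1)/2}}{\sqrt{\det H_\perp}},\qquad
\Theta:=\frac{\Gamma_\beta}{\pi_F(A)} .
\]
Note that $w/\delta=\sqrt{\mu/M}\le1$. For every level $\ell'$ we have $\int_{\{F\ge\ell'\}}e^{-\beta F}=\mathcal O(e^{-\beta\ell'})$. Laplace's method at $a_1$ therefore gives
\begin{equation}\label{eq:laplace}
\pi_F(B^c)=(1+o(1))\,\pi_F(A),\qquad\Phi\,\delta=\frac{1+o(1)}{\sqrt{2\pi}\;\Theta}\qquad(\beta\to\infty).
\end{equation}
By \eqref{eq:T},
\begin{equation}\label{eq:Tnu}
\rho_F(A)/\nu\le T\le\rho_F(B^c)/\nu .
\end{equation}
None of the error terms below depends on the sampler.

\subsection{Proof of parts $(i)$ and $(ii)$}

By the Morse lemma, near $\sigma$ the set $\{F\le F(\sigma)\}\setminus\{\sigma\}$ consists of two connected pieces, one in $\{t<0\}$ and one in $\{t>0\}$. By Assumption~\ref{as:well}$(ii)$, they lie in $W_1$ and $W_2$ respectively. For a small $\varrho>0$, put $\zeta(x):=\min\{1,(2-\|x-\sigma\|/\varrho)_+\}$ and
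\[
\mathsf t(x):=\zeta(x)\,t+(1-\zeta(x))\big(\dist(x,W_1)-\dist(x,W_2)\big).
\]
This function is $8$-Lipschitz and equals $t$ on $\B(\sigma,\varrho)$. It is negative on $W_1\setminus\{\sigma\}$ and positive on $W_2\setminus\{\sigma\}$.

Let $f:=\min\{1,(\mathsf t/\delta)_+\}$. For large $\beta$, we have $f=0$ on $A$, $f=1$ on $B$, and
\[
\osc f\le480\sqrt{\mu/M}\;\one_S,\qquad S:=\{|\mathsf t|\le241\,\delta\}.
\]
By compactness, the part of $S$ outside a fixed small ball around $\sigma$ lies in $\{F\ge F(\sigma)+c_0\}$ for some $c_0>0$ and all large $\beta$. Inside that ball, we rescale by $\sqrt\beta$ and use dominated convergence. With \eqref{eq:laplace}, this gives
\[
\pi_F(S)=(1+o(1))\,\Phi\,\delta\int_{-241}^{241}e^{s^2/2}\,ds\le\frac C\Theta .
\]
Theorem~\ref{thm:local} and Lemma~\ref{lem:freq} now show that $\nu\le CK\sqrt{\mu/M}/\Theta$ for every sampler, and that $\nu\le CK^2(\mu/M)/\Theta$ for every reversible one. Since $\rho_F(A)\ge\frac12\pi_F(A)$, both claims follow from \eqref{eq:Tnu}.\qed

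\subsection{Proof of part $(iii)$}

\textbf{A unit flow.}
Choose a polygonal path $\mathsf c:[0,1]\to\{F<F(\sigma)\}\cup\{\sigma\}$ from $a_1$ to $a_2$ that passes through $\sigma$ once, along a segment in the direction $e$. Let $\mathsf n$ be the density of $\mathcal N(0,H_\perp^{-1})$ on $e^\perp$. By normalizing a wide cutoff, we find $0\le b\in C_c^\infty(e^\perp)$ with
\[
\int b\,\mathsf n=1,\qquad\int b^2\,\mathsf n\le2,\qquad\int\|\nabla b\|^2\,\mathsf n\le\mu .
\]
Let $\varphi\in C_c^\infty(\R^d)$ be a probability density whose marginal on $e^\perp$ is $b\,\mathsf n$. Put $\varphi_\beta(x):=\beta^{d/2}\varphi(\sqrt\beta x)$ and
\[
\mathsf j(x):=\int_0^1\varphi_\beta(x-\mathsf c(s))\,\mathsf c'(s)\,ds,\qquad u:=\mathsf j/\pi_F .
\]
Then
\begin{equation}\label{eq:source}
\pi_F\dv_\pi u=\dv\mathsf j=\varphi_\beta(\cdot-a_1)-\varphi_\beta(\cdot-a_2).
\end{equation}
For large $\beta$, these two densities are supported in $A$ and in $B$ respectively.

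\medskip\noindent\textbf{Its energy.}
Let $\mathcal U$ be a small fixed ball around $\sigma$, disjoint from $A\cup B$. On $\mathcal U$, for large $\beta$, we have $\mathsf j=\beta^{(d-1)/2}(b\,\mathsf n)(\sqrt\beta y)\,e$. Hence
\[
u=\Phi^{-1}\,b(\sqrt\beta y)\,\exp(\beta R)\;e,\qquad R:=F-F(\sigma)-\tfrac12y^TH_\perp y .
\]
Taylor's formula gives $R=-\frac12\mu t^2+\mathcal O(\|x-\sigma\|^3)$ and $\nabla R=-\mu te+\mathcal O(\|x-\sigma\|^2)$. On the support of $u$ in $\mathcal U$, the vector $\sqrt\beta y$ is bounded. So there $\beta R\le1-\frac14\beta\mu t^2$ and $\sqrt\beta\|\nabla R\|=\mathcal O(1+\sqrt\beta|t|)$. Rescaling by $\sqrt\beta$, and using dominated convergence and \eqref{eq:laplace}, we obtain
\begin{align*}
\int_{\mathcal U}\|u\|^2d\pi_F&=(1+o(1))\,\frac{\sqrt{2\pi}\,\delta}\Phi\int b^2\,\mathsf n\ \le\ \frac{C\,\Theta}{\beta\mu},\\
\int_{\mathcal U}\|\nabla u\|_{HS}^2\,d\pi_F&=(1+o(1))\,\frac{\sqrt{2\pi}\,\delta\beta}\Phi\int\big(\mu b^2+\|\nabla b\|^2\big)\mathsf n\ \le\ C\,\Theta .
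\end{align*}
On $\mathcal U$ we also have $\dv_\pi u=0$, and $|\dv u|\le\|\nabla u\|_{HS}$ because $u$ is parallel to $e$.

Outside $\mathcal U$, the support of $u$ lies in $\{F\le F(\sigma)-c_0\}$ for some $c_0>0$. The field $\mathsf j$ and its derivatives are bounded by powers of $\beta$. So the $\pi_F$-integrals of $\|u\|^2$, $\|\nabla u\|_{HS}^2$ and $(\dv_\pi u)^2$ over $\mathcal U^c$ are $\mathcal O(e^{-c_0\beta/2}\,\Theta)$. By \eqref{eq:chi}, for large $\beta$ and all $L\ge1$,
\begin{equation}\label{eq:norms}
\|\psi\|_\rho^2\le C\,\frac{w^2}{d^2}\,\frac{dM}\mu\,\Theta,\qquad
\|\chi\|_\rho^2\le C\,\frac{w^2}{d^2}\,\Theta,\qquad
\Big\|\one_{A\cup B}\Big(\chi-\frac\psi L\Big)\Big\|_\rho^2\le\frac{w^2}{d^2}\,\Theta .
\end{equation}

\medskip\noindent\textbf{Completing the proof.}
Apply Lemma~\ref{lem:dual} to the function $h$ of Lemma~\ref{lem:freq}. Since $h=0$ on $A$ and $h=1$ on $B$, \eqref{eq:source} shows that the left side of \eqref{eq:dual} equals $w/d$. Moreover, $h-Ph$ vanishes outside $A\cup B$, and $\langle h,h-Ph\rangle=\nu$. The Cauchy--Schwarz inequality and \eqref{eq:energy} give
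\[
\frac{w^2}{d^2}\le2\nu\left(\Big\|\one_{A\cup B}\Big(\chi-\frac\psi L\Big)\Big\|_\rho^2+\frac1p\Big\|\frac{p\psi}L-\chi\Big\|_\rho^2\right).
\]
By \eqref{eq:norms},
\[
\frac1\nu\le C\Big(\frac{p\,dM}{L^2\mu}+\frac1p\Big)\Theta .
\]
The claim follows from \eqref{eq:Tnu} and \eqref{eq:laplace}.\qed

\section{Supporting technical lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:wall}]
We use the regularization of Lasry and Lions \cite{LL}, whose constants do not depend on the dimension. Put $R:=14w$ and, with $\dist(z,\emptyset)=\infty$,
\[
\phi_0(z):=\min\Big\{1,\frac{\dist(z,D)^2}{R^2}\Big\},\qquad
\phi_1(x):=\sup_z\Big[\phi_0(z)-\frac{2\|z-x\|^2}{R^2}\Big].
\]
Then $0\le\phi_1\le1$. The supremum may be restricted to $\|z-x\|\le R$, so $\phi_1(x)$ depends only on $D\cap\B(x,2R)$. Also $\phi_1\equiv0$ if $D=\R^d$, and $\phi_1\equiv1$ if $D=\emptyset$.

The function $\phi_1(x)+2\|x\|^2/R^2$ is a supremum of affine functions, hence convex. The function $\phi_0(z)-\|z\|^2/R^2$ is an infimum of concave functions, hence concave. Therefore
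\[
\phi_1(x)-\frac{2\|x\|^2}{R^2}=\sup_z\Big[\phi_0(z)-\frac{\|z\|^2}{R^2}-\frac{\|z-2x\|^2}{R^2}\Big]
\]
is a partial supremum of a jointly concave function, and so is concave.

Let $\phi$ be the convolution of $\phi_1$ with a fixed smooth probability density supported in $\B(0,w)$. Then $\|\nabla^2\phi\|\le4/R^2=\beta M/49$, and $\phi(x)$ depends only on $D\cap\B(x,29w)$. The function $g_D:=\beta^{-1}(11\log2)\,\phi$ has the stated properties, because $11\log2<49/6$.
\end{proof}

The last lemma collects standard facts from the potential theory of Markov chains.

\begin{lemma}\label{lem:freq}
Consider a stationary chain $Z_n=(X_n,Y_n)$ with transition operator $P$ and law $\rho$. Let $A,B\subset\R^d$ be disjoint Borel sets, and let $\nu:=\P(X_0\in A,\,\tau_B<\tau_A)$. Let $f$ be a bounded function on $\R^d$ with $f=0$ on $A$ and $f=1$ on $B$. Then:
\begin{itemize}
\item[$(a)$] $\P(X_0\in A,\,\tau_B\le n)\le n\nu$, and $\nu\le\E|f(X_1)-f(X_0)|$.
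\item[$(b)$] Let $h=0$ on $A$, $h=1$ on $B$, and $h(z)=\P(\tau_B<\tau_A\mid Z_0=z)$ elsewhere. Then $h=Ph$ outside $A\cup B$, and $\int h\,(h-Ph)\,d\rho=\nu$.
\item[$(c)$] If the chain is reversible, then $\nu\le\frac12\E|f(X_1)-f(X_0)|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ For the first bound, decompose according to the last visit to $A$ before $\tau_B$, and use stationarity. For the second, note that
\[
\nu\le\sum_{k\ge0}\E\big[\one_{\{X_0\in A,\ \tau_{A\cup B}>k\}}\,|f(X_{k+1})-f(X_k)|\big].
\]
Shift time by $k$ in the $k$-th term. The shifted event says that the last visit to $A\cup B$ up to time $0$ occurred at time $-k$ and was to $A$. These events are disjoint, so the sum is at most $\E|f(X_1)-f(X_0)|$.

$(b)$ The Markov property gives $Ph(z)=\P(\tau_B<\tau_A\mid Z_0=z)$ for every $z$. Since $\int(h-Ph)\,d\rho=0$, we get
\[
\int h\,(h-Ph)\,d\rho=\int_B(1-Ph)\,d\rho=\int_APh\,d\rho=\nu .
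\]

$(c)$ The form $\mathcal E(f_1,f_2):=\int f_1(f_2-Pf_2)\,d\rho$ is symmetric and non-negative. Since $f-h$ vanishes on $A\cup B$, we have $\mathcal E(f-h,h)=0$. Hence
\[
\tfrac12\E|f(X_1)-f(X_0)|^2=\mathcal E(f,f)=\mathcal E(h,h)+\mathcal E(f-h,f-h)\ge\nu .\qedhere
\]
\end{proof}

\end{document}
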